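# A Short Proof of the Parametric Rate for Convex Learning from Positive and Unlabeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the convergence theorem of du Plessis, Niu and Sugiyama (2015) for convex classification from positive and unlabeled data (*PU classification*). It states that, for the squared, logistic and double hinge losses, the learned parameter and the optimal value converge at the parametric rate. For differentiable losses, this follows from a known argument that bounds the empirical gradient at a single point. However, the double hinge loss has kinks, and the usual extension of that argument relies on a theorem that exchanges subdifferentials and expectations. In this paper, we show that this theorem can be dropped. The key idea is to visit the unlabeled samples in order and give each one its left or right slope, whichever better opposes the running sum. This yields one short proof for all convex losses, with finite-sample bounds. Its most advanced tool is the bounded convergence theorem.

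## 1. Introduction

Suppose that a classifier is trained on $n$ positive and $n'$ unlabeled samples. Du Plessis et al. (2015) studied a convex objective for this task, which is a special case of the noisy-label estimator of Natarajan et al. (2013). Their main result (Theorems 4, 6 and 8 of that paper, one for each loss) is that two errors are $\mathcal O_p(n^{-1/2}+n'^{-1/2})$:

- the *parameter error*, which is the distance between the empirical and population minimizers;
- the *objective error*, which is the difference between the empirical and population optimal values.

The original proof uses perturbation analysis (Bonnans & Shapiro, 1998), and it needs the sampling error to be controlled uniformly over a set of parameters. A shorter route is to exhibit one small subgradient of the empirical objective at the population minimizer (Zhang, 2000; Steinwart & Christmann, 2008; Milz, 2023). For a differentiable loss this is immediate, since the gradient there consists of centered sample averages. For the double hinge loss, however, a positive fraction of the samples may lie exactly on a kink. The usual remedy is to prove first that a slope can be assigned to every point of the input space so that the resulting subgradients have mean zero.

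We avoid this existence problem by assigning slopes only to the observed samples, one at a time. Optimality of the population minimizer says that, in any given direction, the better of the two one-sided slopes has non-positive drift on average. This is enough for the sum of $n'$ subgradients to grow like $\sqrt{n'}$. The rule and its second-moment recursion are those of *approachability* (Blackwell, 1956). Our contribution is to use them in place of the mean-zero assignment, which we have not seen done before. The proof invokes no result from the papers cited here.

## 2. Convex PU classification

This section fixes the setting, which is that of Section 6 of du Plessis et al. (2015).

**Formulation:** Let $x_1,\dots,x_n$ be i.i.d. from $p(x\mid y=1)$, and let $x'_1,\dots,x'_{n'}$ be i.i.d. from the marginal $p(x)$. Write $\mathbb E_1$ and $\mathbb E_X$ for expectations under these two distributions, $\mathbb E$ for the expectation over the samples, and $\pi$ for the class prior. The model is $g(x)=\alpha^\top\varphi(x)$, with fixed measurable basis functions $0\le\varphi_k\le1$, $k=1,\dots,m$. All norms are Euclidean.

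Let $\ell:\mathbb R\to\mathbb R$ be a convex loss and put $h(z)=\ell(-z)$. For a fixed $\lambda>0$, the population objective is¹

$$
J(\alpha)=-\pi\mu^\top\alpha+\mathbb E_X\big[h(\alpha^\top\varphi(X))\big]+\frac\lambda2\|\alpha\|^2,
\qquad \mu=\mathbb E_1[\varphi(X)].
$$

The regularizer is part of $J$, as it is in the growth conditions and perturbed objectives of the original analysis.

**Empirical version:** Replacing expectations by averages gives

$$
\widehat J(\alpha)=-\pi\widehat\mu^\top\alpha+\frac1{n'}\sum_{j=1}^{n'}h(\alpha^\top\varphi(x'_j))+\frac\lambda2\|\alpha\|^2,
\qquad \widehat\mu=\frac1n\sum_{i=1}^n\varphi(x_i).
$$

Each objective is a finite convex function plus $\frac\lambda2\|\alpha\|^2$, so it has a unique minimizer. We denote the minimizers of $J$ and $\widehat J$ by $\alpha^*$ and $\widehat\alpha$,² and put $g^*(x)=\alpha^{*\top}\varphi(x)$.

**Loss functions:** We use only basic facts about a convex function $h$ on the real line. It is Lipschitz on bounded intervals, it has non-decreasing left and right derivatives $h'_-\le h'_+$, and for all $z,a\in\mathbb R$,

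$$
h(z+a)\ge h(z)+a\,h'_\pm(z), \tag{1}
$$

$$
\lim_{t\downarrow0}\frac{h(z)-h(z-ta)}{t}=\min_\pm\, a\,h'_\pm(z). \tag{2}
$$

Table 1 lists the three cases of the original theorem.

*Table 1. The three losses and their slopes.*

| Loss | $h(z)$ | Slope |
|---|---|---|
| Squared | $(1+z)^2/4$ | $(1+z)/2$ |
| Logistic | $\log(1+e^z)$ | $1/(1+e^{-z})$ |
| Double hinge | $\max\{0,(1+z)/2,z\}$ | $0,\ \frac12,\ 1$, with kinks at $z=\pm1$ |

¹ The first term comes from the composite loss $\widetilde\ell(z)=\ell(z)-\ell(-z)$, normalized to $-z$. Theorem 1 of du Plessis et al. (2015) says that a convex $\widetilde\ell$ is linear. Indeed, $\widetilde\ell(z)=-\widetilde\ell(-z)$ is then also concave, and it vanishes at $0$.

² The estimate is measurable. For compact $K$, we have $\widehat\alpha\in K$ exactly when $\inf_K\widehat J=\inf_{\mathbb R^m}\widehat J$, and both infima can be taken over countable dense sets.

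## 3. Discussion

This section compares what the known arguments require with what is required here.

**Perturbation analysis:** The original proof combines a growth lemma, three Lipschitz lemmas and Proposition 6.1 of Bonnans & Shapiro (1998). For the logistic and double hinge losses, it also needs the Lipschitz constant of $\widehat J-J$ to vanish at the parametric rate. That step is attributed there to the central limit theorem, but the constant is a supremum over $\alpha$, so a uniform estimate is needed. Here the sampling error is examined only at $\alpha^*$.

**Stability:** The rate can also be obtained by replacing one sample and retraining (Bousquet & Elisseeff, 2002; Shalev-Shwartz et al., 2010). This route is elementary and allows kinks. One bounds the displacement of the estimate for each type of sample, converts it into a risk bound by exchangeability, and converts that into a parameter bound by quadratic growth. It also needs a Lipschitz constant valid for all retrained estimates, so for the squared loss these must first be confined to a ball. Liu & Tong (2024) relax the Lipschitz condition by a finer analysis. Our proof has no retrained estimates, no intermediate bound on $J(\widehat\alpha)$ and no confinement step.

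**Mean-zero subgradients:** This is the closest earlier argument, and the shortest that we know. It appears for large-margin classifiers in Zhang (2000), for general convex losses in Steinwart & Christmann (2008, Chapter 5), and for differentiable integrands in Milz (2023, Theorem 3). A recent non-smooth version is Lemma 2.2 of Areces et al. (2026). Written out in full, it has four steps:

1. Differentiate $J$ at $\alpha^*$ in each direction, under the expectation.
2. Deduce that some measurable choice of per-sample subgradients has mean zero.
3. Expand the squared norm of their sum.
4. Apply strong convexity.

Step 2 is the hard inclusion in the exchange of subdifferential and expectation (see Bertsekas, 1973). It is normally quoted, and its standard proofs use separation together with duality or weak compactness in a function space. One can instead smooth the loss, at the price of a family of auxiliary problems and a further passage to the limit.

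Our proof deletes Step 2. The cross terms in Step 3 need only be non-positive in expectation, and Step 1 already guarantees this if each sample takes the better of its two slopes. Step 4 is unchanged. For a differentiable loss the two slopes coincide, and we recover the known gradient proof. Thus the double hinge loss takes the same three steps as a smooth loss.

## 4. Theoretical Analysis

In this section, we state the convergence result for an arbitrary convex $h$. The proofs are in Appendix A.

Each input $x$ offers two candidate subgradients at $\alpha^*$:

$$
\xi_\pm(x)=h'_\pm(g^*(x))\,\varphi(x)-\pi\mu+\lambda\alpha^*.
$$

Since $\varphi$ and $g^*$ are bounded, the constants

$$
B=\sup_{x,\pm}\|\xi_\pm(x)\|,\qquad
V_{\rm P}=\operatorname{Var}_1[g^*(X)],\qquad
V_{\rm U}=\operatorname{Var}_X[h(g^*(X))]
$$

are finite. They do not depend on $n$ or $n'$. Let

$$
\varepsilon=\frac{\pi\sqrt m}{2\sqrt n}+\frac{B}{\sqrt{n'}}.
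$$

First, choosing between the candidates greedily gives a small subgradient of $\widehat J$.

**Lemma 1.** *There is a random vector $w$ with $\mathbb E\|w\|^2\le\varepsilon^2$ such that*

$$
\widehat J(\alpha^*+v)\ge\widehat J(\alpha^*)+w^\top v+\frac\lambda2\|v\|^2
\qquad\text{for all }v\in\mathbb R^m. \tag{3}
$$

Second, this single inequality controls both errors.

**Theorem 2.** *For all $n,n'\ge1$,*

$$
\mathbb E\|\widehat\alpha-\alpha^*\|^2\le\frac{4\varepsilon^2}{\lambda^2},
\qquad
\mathbb E\big|\widehat J(\widehat\alpha)-J(\alpha^*)\big|
\le\frac{\varepsilon^2}{2\lambda}+\pi\sqrt{\frac{V_{\rm P}}{n}}+\sqrt{\frac{V_{\rm U}}{n'}}.
$$

*In particular, as $n,n'\to\infty$,*

$$
\|\widehat\alpha-\alpha^*\|=\mathcal O_p(n^{-1/2}+n'^{-1/2}),
\qquad
\big|\widehat J(\widehat\alpha)-J(\alpha^*)\big|=\mathcal O_p(n^{-1/2}+n'^{-1/2}).
$$

The three rows of Table 1 give Theorems 4, 6 and 8 of du Plessis et al. (2015). We need no relation between $n$ and $n'$, no a priori bound on $\|\widehat\alpha\|$, and no restriction on the probability of a kink.

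## 5. Illustrations

This section gives two examples. Neither is used in the proof of Theorem 2.

**Choice of slopes:** Take the double hinge loss with $m=1$, $\varphi\equiv1$, $\pi=0.7$ and $\lambda=0.1$. Then $\alpha^*=1$, every sample lies on a kink, and $(\xi_-,\xi_+)=(-0.1,\,0.4)$. Always using the left slope, the right slope or their midpoint gives the subgradient $-0.1$, $0.4$ or $0.15$, however large $n'$ is. The greedy rule produces the running sums $0.4,\,0.3,\,0.2,\,0.1,\,0,\,0.4,\dots$, and hence $|w|\le0.4/n'$.

**Sharpness:** A single binary basis function shows that the order in Theorem 2 is attained.

**Proposition 3.** *For each loss in Table 1, each $\lambda>0$ and each of the two errors, there is a PU problem in which that error is not $o_p(n^{-1/2}+n'^{-1/2})$.*

## 6. Conclusion

We gave one proof of the parametric rate for convex PU classification, covering every convex loss and both the parameter and the objective value. Choosing one-sided slopes sequentially removes the mean-zero selection theorem, which was the extra ingredient that the one-point argument needed for the double hinge loss.

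## References

Areces, F., Duchi, J. C., and Sommers, M. Random tilts to find stationary points in stochastic convex optimization. arXiv:2609.17798, 2026.

Bertsekas, D. P. Stochastic optimization problems with nondifferentiable cost functionals. *Journal of Optimization Theory and Applications*, 12:218–231, 1973.

Blackwell, D. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 6:1–8, 1956.

Bonnans, J. F. and Shapiro, A. Optimization problems with perturbations: A guided tour. *SIAM Review*, 40(2):228–264, 1998.

Bousquet, O. and Elisseeff, A. Stability and generalization. *Journal of Machine Learning Research*, 2:499–526, 2002.

du Plessis, M. C., Niu, G., and Sugiyama, M. Convex formulation for learning from positive and unlabeled data. In *Proceedings of the 32nd International Conference on Machine Learning*, 2015.

Liu, H. and Tong, J. Metric entropy-free sample complexity bounds for sample average approximation in convex stochastic programming. arXiv:2401.00664, 2024.

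Milz, J. Sample average approximations of strongly convex stochastic programs in Hilbert spaces. *Optimization Letters*, 17, 2023. Theorem numbering follows arXiv:2104.05114.

Natarajan, N., Dhillon, I. S., Ravikumar, P., and Tewari, A. Learning with noisy labels. In *Advances in Neural Information Processing Systems 26*, pp. 1196–1204, 2013.

Shalev-Shwartz, S., Shamir, O., Srebro, N., and Sridharan, K. Learnability, stability and uniform convergence. *Journal of Machine Learning Research*, 11:2635–2670, 2010.

Steinwart, I. and Christmann, A. *Support Vector Machines*. Springer, 2008.

Zhang, T. Convergence of large margin separable linear classification. In *Advances in Neural Information Processing Systems 13*, pp. 357–363, 2000.

## A. Proofs

### A.1. Proof of Lemma 1

Since $\alpha^*$ minimizes $J$, every fixed $v\in\mathbb R^m$ satisfies

$$
\mathbb E_X\Big[\min_\pm v^\top\xi_\pm(X)\Big]
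=\lim_{t\downarrow0}\frac{J(\alpha^*)-J(\alpha^*-tv)}{t}\le0. \tag{4}
$$

The equality is Eq. (2) with $z=g^*(X)$ and $a=v^\top\varphi(X)$. Bounded convergence applies because $z$ and $a$ are bounded and $h$ is Lipschitz on bounded intervals.

Put $s_0=0$ and $s_j=s_{j-1}+\xi_{\sigma_j}(x'_j)$, where the sign $\sigma_j$ minimizes $s_{j-1}^\top\xi_\pm(x'_j)$ and ties go to $+$. The vector $s_{j-1}$ is a bounded measurable function of $x'_1,\dots,x'_{j-1}$, so it is independent of $x'_j$. Conditioning on it and using Eq. (4) with $v=s_{j-1}$ gives

$$
\mathbb E\|s_j\|^2
\le\mathbb E\|s_{j-1}\|^2+2\,\mathbb E\Big[\min_\pm s_{j-1}^\top\xi_\pm(x'_j)\Big]+B^2
\le\mathbb E\|s_{j-1}\|^2+B^2 .
$$

Hence $\mathbb E\|s_{n'}\|^2\le n'B^2$. Also $\mathbb E\|\widehat\mu-\mu\|^2\le m/(4n)$, since each $\varphi_k$ has variance at most $1/4$. By the triangle inequality in $L^2$, the vector

$$
w=\frac{s_{n'}}{n'}+\pi(\mu-\widehat\mu)
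=-\pi\widehat\mu+\frac1{n'}\sum_{j=1}^{n'}h'_{\sigma_j}(g^*(x'_j))\,\varphi(x'_j)+\lambda\alpha^*
$$

satisfies $\mathbb E\|w\|^2\le\varepsilon^2$. To obtain Eq. (3), apply Eq. (1) with sign $\sigma_j$ to the $j$-th loss term of $\widehat J(\alpha^*+v)$, and expand $\|\alpha^*+v\|^2$. □

### A.2. Proof of Theorem 2

Let $r=\|\widehat\alpha-\alpha^*\|$. Since $\widehat\alpha$ minimizes $\widehat J$, Eq. (3) with $v=\widehat\alpha-\alpha^*$ gives

$$
0\le\widehat J(\alpha^*)-\widehat J(\widehat\alpha)\le\|w\|\,r-\frac\lambda2r^2\le\frac{\|w\|^2}{2\lambda}. \tag{5}
$$

Thus $r\le2\|w\|/\lambda$, which proves the first bound. By Eq. (5) again,

$$
\big|\widehat J(\widehat\alpha)-J(\alpha^*)\big|\le\frac{\|w\|^2}{2\lambda}+\big|\widehat J(\alpha^*)-J(\alpha^*)\big|.
$$

The difference $\widehat J(\alpha^*)-J(\alpha^*)$ is the sum of two centered sample averages, with variances $\pi^2V_{\rm P}/n$ and $V_{\rm U}/n'$. Taking expectations proves the second bound. Both $\mathcal O_p$ statements follow from Markov's inequality. □

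### A.3. Proof of Proposition 3

Let the two datasets be independent, and take $\pi=1/2$, $m=1$ and $\varphi(x)\in\{0,1\}$. Put $q=\mathbb E_X[\varphi(X)]$, and let $\widehat q$ be the average of $\varphi$ over the unlabeled samples. Then

$$
\widehat J(\alpha)=-\tfrac12\widehat\mu\alpha+\widehat q\,h(\alpha)+(1-\widehat q)\,h(0)+\tfrac\lambda2\alpha^2 .
$$

Every loss in Table 1 satisfies $|h'_\pm(z)-\frac12|\le|z|/2$. In particular, $h'(0)=1/2$ and $J'(0)=(q-\mu)/2$.

For the parameter error, let $\varphi$ have mean $1/2$ in both classes, so that $\mu=q=1/2$ and $\alpha^*=0$. Optimality of $\widehat\alpha$ gives some $c\in[h'_-(\widehat\alpha),h'_+(\widehat\alpha)]$ with

$$
\tfrac12(\widehat\mu-\widehat q)=\widehat q\,(c-\tfrac12)+\lambda\widehat\alpha .
$$

Hence $|\widehat\alpha-\alpha^*|\ge|\widehat\mu-\widehat q|/(1+2\lambda)$. The claim follows because $\widehat\mu-\widehat q$ is asymptotically normal with variance $(1/n+1/n')/4$.

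For the objective error, let $\varphi$ have mean $3/4$ in the positive class and $1/4$ in the negative class. Then $q=1/2$ and $J'(0)<0$, so $\alpha^*>0$ and $h(\alpha^*)-h(0)\ge\alpha^*/2>0$. By Eq. (5),

$$
\widehat J(\widehat\alpha)-J(\alpha^*)
=-\tfrac12\alpha^*(\widehat\mu-\mu)+\big(h(\alpha^*)-h(0)\big)(\widehat q-q)+\mathcal O_p(1/n+1/n').
$$

The first two terms are independent, and their sum is asymptotically normal with variance of exact order $1/n+1/n'$. The remainder is negligible at this scale. □
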